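\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\btr}{\operatorname{btr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\x}{\mathbf x}
\newcommand{\hG}{\widehat G}

\begin{document}

\title{Spectra of Gaussian matrices $\frac1T XAX^\dagger$ without diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nowak and Tarnowski summed planar diagrams to find an equation for the quaternionic Green's function of $\frac1T XAX^\dagger$, where $X$ is an $N\times T$ Gaussian matrix and $A$ need not be Hermitian. We obtain this equation from one integration by parts, with an explicit remainder that is $O(1/N)$ at fixed non-zero regularization. The entries of $X$ may be real or complex, $N/T$ stays away from $0$ and $\infty$, and the only condition on the deterministic matrix $A$ is a bound on $\frac1T\Tr AA^\dagger$. Under the same assumptions we prove that the equation has exactly one solution of the appropriate sign, and that this solution describes the distribution of the eigenvalues. For lagged correlation matrices whose lag is a fixed fraction of $T$, we confirm the predicted outer radius of the limiting distribution.
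\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that $N$ signals are recorded at $T$ instants and stored in a matrix $\bb X$. Their correlations at equal times are estimated by the Wishart matrix $\frac1T\bb{XX}^\dagger$. Correlations across a lag $\tau$ are estimated by $\bb C^\tau=\frac1{T-\tau}\bb{XDX}^\dagger$, where $D_{ts}=\delta_{t+\tau,s}$. To recognize a signal in such data one has to know the spectrum produced by pure noise. Since $\bb D$ is neither normal nor invertible, this leads to the ensemble
\[
\bb Y=\frac1T\bb{XAX}^\dagger,\qquad r=\frac NT,
\]
with Gaussian $\bb X$ and a general $T\times T$ matrix $\bb A$. Its quaternionic Green's function is
\[
G=\av{\btr\,(Q-\cY)^{-1}},\qquad
Q=\begin{pmatrix}z&i\bar w\\ iw&\bar z\end{pmatrix},\quad w\ne0,
\]
where $\cY=\diag(\bb Y,\bb Y^\dagger)$ and $\btr$ is the normalized block trace. The main result of Nowak and Tarnowski~\cite{NT} says that, for $N,T\to\infty$ at fixed $r$,
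\begin{equation}
\Big[Q-\btr\big(\cA\,(1-rG\cA)^{-1}\big)\Big]G=1,
\qquad \cA=\diag(\bb A,\bb A^\dagger). \label{main}
\end{equation}
This equation, or special cases of it, can be reached in several ways.

\noindent(i) \textit{Diagrams.} In~\cite{NT} the resolvent is expanded in moments, the planar Wick pairings are selected, and the irreducible ones are collected into a self-energy. The procedure is repeated for a dual matrix, and the resulting four equations are reduced to \eqref{main}.

\noindent(ii) \textit{Free random variables.} By asymptotic freeness~\cite{V} and a theorem of Nica and Speicher~\cite{NS}, the limiting free cumulants of $\bb Y,\bb Y^\dagger$ are rescaled mixed moments of $\bb A,\bb A^\dagger$. The operator-valued R-transform~\cite{Sp} turns this into \eqref{main} for large $Q$, and analytic continuation does the rest. The combinatorics of (i) is then contained in the quoted theorems.

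\noindent(iii) \textit{Resolvents of shifts.} Bose and Hachem~\cite{BH1,BH2} gave a rigorous resolvent treatment of the cyclic shift, which is diagonal in the Fourier basis. Yao and Yuan~\cite{YY} treated nilpotent shifts. To reach the eigenvalues, these works bound the smallest singular value by linearization, nets of compressible vectors and small ball estimates. The papers \cite{BH1,YY} allow non-Gaussian entries, but not real ones. Related convergence theorems for polynomials in complex Gaussian matrices are proved in~\cite{Han,CKMYZ}.

Our derivation rests on the fact that one integration by parts gives a \emph{linear} equation for the matrix $\bb X^\dagger(Q-\cY)^{-1}\bb X$, and that \eqref{main} is a block trace of its solution. No series is summed, no dual self-energy is needed, and $\bb A$ is never diagonalized. Integration by parts combined with a variance bound is a standard method~\cite{PS,HT}, applied to the cyclic shift in~\cite{BH1}. What we add is an arrangement in which it closes in one step for general $\bb A$.

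Section~\ref{tools} collects the tools, and Section~\ref{green} is the whole proof of \eqref{main} (Theorem~\ref{t1}). The rest of the paper supplies steps that~\cite{NT} takes for granted. Section~\ref{spectrum} shows that the equation determines $G$ and that the limits $N\to\infty$ and $w\to0$ may be exchanged. Section~\ref{lag} returns to lagged matrices. Appendix~\ref{smin} replaces, for Gaussian entries, the singular value analysis of (iii) by a rescaling of two rows, and Appendix~\ref{radius} computes the outer radius.

\textit{Notation and assumptions.} The entries of $\bb X$ are independent standard Gaussians, all real or all complex, with $\av{|X_{it}|^2}=1$. We put $\x=\bb X/\sqrt T$. The matrix $\bb A$ is deterministic; if it is random and independent of $\bb X$, one conditions on it. Conjugation by $\diag(1,|w|/w)$ fixes $\cA$ and $\cY$, so we may take $w>0$. Throughout, $N\ge2$ and, for some $L\ge1$,
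\begin{equation}
L^{-1}\le r\le L,\qquad \tfrac1T\Tr\bb{AA}^\dagger\le L,\qquad |z|\le L,\qquad 0<w\le L. \label{ass}
\end{equation}
Constants $C$ depend only on $L$. The expansion in~\cite{NT} presupposes that all mixed moments of $\bb A$ remain finite, whereas \eqref{ass} involves just one of them.

Calligraphic matrices have doubled size and are viewed as arrays of $2\times2$ entries $\cM_{ij}$. For an $n\times n$ array, $\btr\cM=\frac1n\sum_i\cM_{ii}$. In products, a $2\times2$ matrix $p$ stands for $p\otimes1$, and $\x$ for $1_2\otimes\x$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cM|=\|\cM\|_F/\sqrt{2n}$. Thus $|\btr\cM|\le|\cM|\le\|\cM\|$.

\section{Quaternionic resolvents and Gaussian averages}\label{tools}

\subsection{Non-Hermitian matrices}

We use the formalism of~\cite{JNPZ,FZ}. By a quaternion we shall mean a matrix
\[
q=[z,w]=\begin{pmatrix}z&iw\\ iw&\bar z\end{pmatrix},\qquad z\in\mathbb C,\quad w\in\mathbb R,
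\]
and we call $h(q)=w$ its height. If $q\neq0$, then $q/|q|$ is unitary and $q^{-1}=[\bar z,-w]/|q|^2$.

Let $\bb B$ be any $n\times n$ matrix, $\cB=\diag(\bb B,\bb B^\dagger)$ and $\bb Z=z-\bb B$. Multiplying out,
\[
(q-\cB)(q-\cB)^\dagger=\diag(\bb{ZZ}^\dagger+w^2,\ \bb Z^\dagger\bb Z+w^2).
\]
Hence for $w\ne0$ the resolvent $\cR=(q-\cB)^{-1}$ exists, and
\begin{equation}
\|\cR\|\le\frac1{|w|},\qquad
\btr\cR=\Big[\tfrac1n\Tr\bb Z^\dagger(\bb{ZZ}^\dagger+w^2)^{-1},\ -w|\cR|^2\Big], \label{res}
\end{equation}
where $|\cR|^2=\frac1n\Tr(\bb{ZZ}^\dagger+w^2)^{-1}$.

The same formula controls the matrix that appears in \eqref{main},
\[
\cS(p)=\cA\,(1-rp\cA)^{-1},\qquad h(p)\ne0 .
\]
If $\bb A$ is invertible, then $\cS(p)=-(rp-\cA^{-1})^{-1}$. Therefore $\btr\cS(p)$ is a quaternion and
\begin{equation}
\|\cS(p)\|\le\frac1{r|h(p)|},\qquad h\big(\btr\cS(p)\big)=r\,h(p)\,|\cS(p)|^2. \label{S}
\end{equation}
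In particular $(1-rp\cA)^{-1}=1+rp\,\cS(p)$ is bounded independently of $\bb A$. By continuity, $\cS(p)$ exists and has these properties for singular $\bb A$ as well.

\subsection{Gaussian rules}

We need three textbook facts. Let $f(\x)$ be smooth, with $f$ and its gradient polynomially bounded. Then
\begin{gather}
\av{\bar x_{is}f}=\tfrac1T\av{\partial f/\partial x_{is}}, \label{ibp}\\
\av{|f-\av f|^2}\le\tfrac2T\av{\Lambda^2}\quad\text{if}\quad |df|\le\Lambda(\x)\,\|d\x\|_F, \label{poin}\\
\av{\|\x\|^4}\le C. \label{norm}
\end{gather}
The first is integration by parts, with the Wirtinger derivative in the complex case. The second is the Poincar\'e inequality. For both see~\cite[Section 2.1]{PS}. The third is the crude norm bound of~\cite[Section 4.4]{Ver}.

\section{The equation for the quaternionic Green's function}\label{green}

\subsection{An exact identity}

From now on let
\[
\cR=(Q-\x\cA\x^\dagger)^{-1},\qquad \hG=\btr\cR,\qquad \cK=\x^\dagger\cR\,\x,
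\]
so that $G=\langle\hG\rangle$. Take the block trace of $Q\cR-1=\x\cA\x^\dagger\cR$. The entries of $\x$ are scalars, so $\x$ may be moved cyclically, and
\begin{equation}
Q\hG-1=\tfrac1r\btr(\cA\cK). \label{trace}
\end{equation}
For complex $\x$, the rule $d\cR=\cR\,d\cY\,\cR$ gives
\[
\frac{\partial(\cR\x)_{it}}{\partial x_{is}}=\cR_{ii}\,(1+\cA\cK)_{st}.
\]
Applying \eqref{ibp} to $\cK_{st}=\sum_i\bar x_{is}(\cR\x)_{it}$, we get
\begin{equation}
\av\cK=r\big\langle\hG\,(1+\cA\cK)+\cE\big\rangle \label{K}
\end{equation}
with $\cE=0$. For real $\x$ the derivative also acts on $\x^\dagger$, and \eqref{K} holds with $\cE_{st}=\frac1N\sum_i(\cR\x\cA)_{is}(\cR\x)_{it}$.

Now subtract $rG\cA\av\cK$ from both sides of \eqref{K} and multiply on the left by $\cS(G)/r$. The left side becomes $\cA\av\cK/r$, whose block trace is known from \eqref{trace}. Thus
\begin{equation}
\boxed{\ \big[Q-\btr\cS(G)\big]G-1=\btr\Big(\cS(G)\,\big\langle(\hG-G)\cA\cK+\cE\big\rangle\Big).\ } \label{exact}
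\end{equation}
The matrix $\cS(G)$ exists because $h(G)<0$ by \eqref{res}. This is \eqref{main} with a remainder, valid at every finite size.

\subsection{Size of the remainder}

We bound the factors in \eqref{exact} in turn, using $\|\cR\|\le1/w$, $|\cA|\le C$ and \eqref{norm}.

\begin{enumerate}
\item By Cauchy--Schwarz, $1\le\av{|\cR|^2}\av{|Q-\cY|^2}\le C\av{|\cR|^2}$. So \eqref{res} and \eqref{S} give
\begin{equation}
h(G)\le-w/C,\qquad \|\cS(G)\|\le C/w. \label{low}
\end{equation}

\item Each entry of $d\hG$ has the form $\frac1N\Tr\cM(d\x\,\cA\x^\dagger+\x\cA\,d\x^\dagger)$ with $\|\cM\|\le w^{-2}$. Since $\|\cA\|_F\le C\sqrt N$, we may take $\Lambda=C\|\x\|/(\sqrt Nw^2)$ in \eqref{poin}, and
\begin{equation}
\big\langle|\hG-G|^2\big\rangle^{1/2}\le C/(Nw^2). \label{var}
\end{equation}

\item We have $|\cA\cK|\le C\|\x\|^2/w$. Exchanging the indices $i,s$ in $(\cR\x\cA)_{is}$ preserves the Frobenius norm, so $\|\cE\|_F\le\frac1N\|\cR\x\cA\|_F\|\cR\x\|$. Hence $|\cE|\le C\|\x\|^2/(Nw^2)$.
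\end{enumerate}
Inserting these bounds in \eqref{exact}, with Cauchy--Schwarz for the average, completes the proof of the main result.

\begin{theorem}\label{t1}
For real or complex Gaussian $\bb X$, under \eqref{ass},
\[
\Big|\Big[Q-\btr\big(\cA\,(1-rG\cA)^{-1}\big)\Big]G-1\Big|\le\frac C{Nw^4}.
\]
In particular, at every fixed $Q$ with $w\neq0$, equation \eqref{main} holds with corrections $O(1/N)$.
\end{theorem}

\section{From the Green's function to the spectrum}\label{spectrum}

\subsection{Choice of the solution}\label{choice}

Equation \eqref{main} reads $B(G)=Q$, where $B(p)=p^{-1}+\btr\cS(p)$. By \eqref{S},
\begin{equation}
h\big(B(p)\big)=-\frac{h(p)}{|p|^2}\,\big(1-\kappa(p)\big),\qquad \kappa(p)=r|p|^2|\cS(p)|^2. \label{kappa}
\end{equation}
Suppose that $p,p'$ have negative heights, while $B(p),B(p')$ have positive heights $w,w'$. Then $1-\kappa\ge w|p|$ and $1-\kappa'\ge w'|p'|$, where $\kappa=\kappa(p)$ and $\kappa'=\kappa(p')$. Multiplication by a quaternion simply rescales norms, so the scalar uniqueness argument of~\cite{SB} carries over. Indeed, the quaternion
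\[
q=\btr\cS(p)-\btr\cS(p')=r\btr\big(\cS(p)(p-p')\cS(p')\big)
\]
satisfies
\[
|q|^2=\tfrac r{2T}\Tr\big(q^\dagger\cS(p)(p-p')\cS(p')\big)\le r\,|q|\,|\cS(p)|\,|p-p'|\,|\cS(p')|.
\]
Also $|p^{-1}-p'^{-1}|=|p-p'|/(|p||p'|)$ and $1-\sqrt{\kappa\kappa'}\ge(1-\kappa)(1-\kappa')$. It follows that
\begin{equation}
|B(p)-B(p')|\ge\frac{1-\sqrt{\kappa\kappa'}}{|p|\,|p'|}\,|p-p'|\ge ww'\,|p-p'|. \label{stab}
\end{equation}
So \eqref{main} has at most one solution of negative height.

For existence we use the familiar device of replicating the model. Theorem~\ref{t1} and \eqref{low} give
\[
\delta:=|B(G)-Q|\le C/(Nw^5).
\]
Replace $(N,T,\bb A)$ by $(kN,kT,\bb A\otimes1_k)$, which changes neither $L$ nor $B$. The Green's functions of these models lie in the compact set $\{|p|\le1/w,\ h(p)\le-w/C\}$, and any limit point $G_*$ as $k\to\infty$ solves $B(G_*)=Q$.

Finally, $|G-G_*|\le4\delta/w^2$. This follows from \eqref{stab} if $\delta\le w/2$, and from $|G|,|G_*|\le1/w$ otherwise. With \eqref{var} we obtain the following.

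\begin{theorem}\label{t2}
Under \eqref{ass}, equation \eqref{main} has exactly one quaternion solution $G_*=[g_*,-v_*]$ with $v_*>0$, and $\langle|\hG-G_*|\rangle\le C/(Nw^7)$.
\end{theorem}

\subsection{Removing the regularization}

Let $\mu$ be the empirical eigenvalue distribution of $\bb Y$. Write $\hG=[\hat g,-\hat v]$, $v=\av{\hat v}$ and $\bb Z=z-\bb Y$. We follow Girko's method in the form used in~\cite{GKZ}. By \eqref{res}, the potential $U(z,w)=\frac1N\log\det(\bb{ZZ}^\dagger+w^2)$ satisfies
\[
\partial_zU=\hat g,\qquad \partial_wU=2\hat v,\qquad \mu=\tfrac1\pi\partial_{\bar z}\partial_zU(\cdot,0).
\]
Take $f\in C_c^\infty(\mathbb C)$, and enlarge $L$ so that $|z|\le L$ on its support. Then
\begin{equation}
\av{\Big|\int f\,d\mu+\frac1\pi\int\hat g\,\partial_{\bar z}f\,d^2z\Big|}
\le\frac1{2\pi}\int|\Delta f|\int_0^wv(z,\eta)\,d\eta\,d^2z. \label{girko}
\end{equation}

The bound on $v$ that we need comes from the equation itself. By \eqref{kappa} we have $\kappa(G_*)<1$, so $|QG_*-1|\le|\cS(G_*)||G_*|\le r^{-1/2}$. Thus, whatever $\bb A$ and $w$ are,
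\begin{equation}
|G_*|\le(1+r^{-1/2})/|z| \label{weg}
\end{equation}
(see \cite{SC} for the Hermitian analogue). For $\eta_0=N^{-1/8}$ and $z\ne0$ we deduce
\[
v(z,\eta)\le\frac C{|z|}\times
\begin{cases}
1,&\eta_0\le\eta\le1,\\
\eta_0/\eta,&N^{-6}\le\eta\le\eta_0,\\
N^2\eta^{-1/2},&0<\eta\le N^{-6}.
\end{cases}
\]
The first line is \eqref{weg} combined with Theorem~\ref{t2}. The second follows because $\eta v$ increases with $\eta$. The third follows from $\eta/(s^2+\eta^2)\le(s\eta)^{-1/2}$, applied to the singular values $s$ of $\bb Z$, and from the estimate
\begin{equation}
\av{\|\bb Z^{-1}\|^{1/2}}\le CN^2|z|^{-1/2} \label{inv}
\end{equation}
of Appendix~\ref{smin}. Integrating, $\int_0^wv\,d\eta\le C(w+\eta_0\log N)/|z|$ for $w\le1$.

Put $I(w)=-\frac1\pi\int g_*(z,w)\,\partial_{\bar z}f\,d^2z$. Since $1/|z|$ is locally integrable, \eqref{girko} and Theorem~\ref{t2} give
\begin{equation}
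\av{\Big|\int f\,d\mu-I(w)\Big|}\le C_f\Big(w+\eta_0\log N+\frac1{Nw^7}\Big), \label{three}
\end{equation}
where $C_f$ depends only on $f$ and $L$. Apply this to the replicated models, which share the same $I(w)$. Their mean eigenvalue distributions are tight, because $\av{\int|\lambda|^2d\mu}\le\av{|\cY|^2}\le C$ by Schur's inequality. Any limit point $\mu_*$ therefore satisfies
\begin{equation}
\Big|\int f\,d\mu_*-I(w)\Big|\le C_f\,w. \label{unif}
\end{equation}
Letting $w\to0$ identifies $\mu_*$. Choosing $w=\eta_0$ in \eqref{three} and \eqref{unif} compares it with $\mu$.

\begin{theorem}\label{t3}
Let $\bb X$ be real or complex Gaussian, and let $r$ and $\bb A$ satisfy \eqref{ass}. The distributional limit $\mu_*=\lim_{w\downarrow0}\frac1\pi\partial_{\bar z}g_*(\cdot,w)$ exists and is a probability measure. For every $f\in C_c^\infty(\mathbb C)$,
\[
\av{\Big|\int f\,d\mu-\int f\,d\mu_*\Big|}\le C_f\,N^{-1/8}\log N .
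\]
\end{theorem}

\subsection{Convergent sequences}

So far $\bb A$ has not been required to converge. Suppose now that $r$ is fixed and that $\btr\cS(p)$ converges as $T\to\infty$ for each $p$ of negative height. By \eqref{S} and the resolvent identity of Section~\ref{choice}, $B$ converges locally uniformly, and its limit inherits \eqref{stab}. Every limit point of $G$ solves the limiting equation, so $G$ and $G_*$ tend to its unique solution of negative height. Since \eqref{unif} is uniform in $T$ and the measures $\mu_*$ are tight, $\mu$ converges weakly in probability. Its limit is obtained from that solution as in Theorem~\ref{t3}.

This applies whenever the mixed moments of $\bb A$ converge to those of a bounded operator. To see it, write $\cS(p)=\cA\cL^\dagger(\cL\cL^\dagger)^{-1}$ with $\cL=1-rp\cA$. The spectrum of $\cL\cL^\dagger$ stays away from zero, and its distribution converges in moments to a compactly supported one. Hence, for large $T$, a fixed polynomial in $\cL\cL^\dagger$ approximates the inverse in $|\cdot|$ to any prescribed accuracy. The limiting spectrum thus depends only on $r$ and on the limiting mixed moments of $\bb A$, as asserted in~\cite{NT}.

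\section{The spectrum of the lagged correlation matrix}\label{lag}

For $1\le\tau<T$ put $\beta=\tau/T$ and $\alpha=1/(1-\beta)$. The matrix $\bb C^\tau$ corresponds to $\bb A=\alpha\bb D$, for which $\frac1T\Tr\bb{AA}^\dagger=\alpha$. All three theorems therefore apply, without a cyclic approximation, as long as $\beta$ stays away from $1$.

Multiplying $T$ and $\tau$ by $k$ replaces $\bb D$ by $\bb D\otimes1_k$. So $\mu_*$ depends only on $r$ and $\beta$, and it is the limiting eigenvalue distribution when these ratios are fixed. We show in Appendix~\ref{radius} that the smallest disc centered at $0$ which carries $\mu_*$ has the radius $s_{ext}$ given by
\begin{equation}
\sum_{1\le k<1/\beta}\Big(\frac{\alpha r}{s_{ext}}\Big)^{2k}(1-k\beta)=r. \label{rad}
\end{equation}
This is the formula found in~\cite{NT} by matching two branches of the solution.

\section{Conclusions}

The equation of Nowak and Tarnowski is the block trace of the solution of one linear relation, \eqref{K}. The inverse it contains is itself a resolvent, which is why no structure of $\bb A$ is needed. Its off-diagonal part \eqref{kappa} yields both uniqueness and the bound \eqref{weg} used to remove the regularization.

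The powers of $w$ and the exponent $1/8$ have not been optimized. Our results cover the off-diagonal entry of $G$. Its interpretation as an eigenvector correlator, which \cite{NT} takes from earlier work, is a separate statement and is not proved here.

\appendix

\section{The smallest singular value}\label{smin}

Let $z\ne0$ and let $\bb A$ be arbitrary. The principal minors of $z-\bb Y$ are polynomials in the real coordinates of $\x$ that do not vanish at $\x=0$, so they are almost surely non-zero. Put $\bb M=(z-\bb Y)^{-1}$.

Let $\boldsymbol\xi$ consist of the first $k\in\{1,2\}$ rows of $\x$, and $\bb y$ of the other rows. By the Schur complement formula, the upper left $k\times k$ corner of $\bb M$ is
\[
(z-\boldsymbol\xi\bb A'\boldsymbol\xi^\dagger)^{-1},\qquad
\bb A'=\bb A+\bb A\bb y^\dagger(z-\bb{yAy}^\dagger)^{-1}\bb{yA}.
\]
Condition on $\bb y$ and on $\boldsymbol\xi/\|\boldsymbol\xi\|_F$. The eigenvalues of the corner are then $(z-\rho b)^{-1}$, where the numbers $b$ are fixed and $\rho=\|\boldsymbol\xi\|_F^2$ has a Gamma law of shape $n\le2T$. By Stirling's bound, the density of $\log\rho$ is at most $n^ne^{-n}/\Gamma(n)\le\sqrt T$.

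If $t|z|\ge2$, the inequality $|z-\rho b|<1/t$ confines $\log\rho$ to an interval of length at most $3/(t|z|)$. So each eigenvalue of the corner exceeds $t$ in modulus with probability at most
\[
\varepsilon=3\sqrt T/(t|z|).
\]
For $t|z|<2$ this is trivially true. The law of $\bb M$ is invariant under real orthogonal conjugation, so the same bound holds in every real orthonormal basis.

Fix $i\ne j$ and $u=(e_i+e_j)/\sqrt2$. Outside an event of probability at most $5\varepsilon$, the numbers $M_{ii}$, $M_{jj}$, $u^\dagger\bb Mu$ and both eigenvalues of the principal $\{i,j\}$ submatrix have modulus at most $t$. Then
\[
|M_{ij}+M_{ji}|\le4t,\qquad |M_{ij}M_{ji}|\le2t^2 .
\]
Hence $|M_{ij}|^2\le4t|M_{ij}|+2t^2$, and so $|M_{ij}|\le5t$. A union bound gives $\mathbb P(\|\bb M\|>5Nt)\le5N^2\varepsilon$, that is,
\[
\mathbb P(\|\bb M\|>t)\le\frac{75N^3\sqrt T}{t|z|}\qquad(t>0).
\]
Integrating this tail gives $\av{\|\bb M\|^{1/2}}\le2(75N^3\sqrt T/|z|)^{1/2}$, which implies \eqref{inv}.

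\section{Outer radius for the lagged correlation matrix}\label{radius}

Since $\bb A=\alpha\bb D$ is nilpotent, $\cS(p)$ is defined and smooth for all quaternions $p$, including those of height zero. Moreover $\cS([g,0])$ is the doubling of $\sum_{k\ge1}(rg)^{k-1}\bb A^k$. The powers $\bb D^k$ are traceless and mutually orthogonal, with $\|\bb D^k\|_F^2=\max(T-k\tau,0)$. So for $g\neq0$,
\[
B([g,0])=[1/g,0],\qquad \kappa([g,0])=\frac1r\sum_{1\le k<1/\beta}(\alpha r|g|)^{2k}(1-k\beta).
\]
With $s_{ext}$ defined by \eqref{rad}, the number $1-\kappa([1/z,0])$ has the sign of $|z|-s_{ext}$.

\textit{Outside.} Let $|z|>s_{ext}$. On the plane of height zero $B$ acts by inversion, and by \eqref{kappa} the transversal derivative of $h(B)$ at $[1/z,0]$ is non-zero. Thus $B$ is locally invertible there. Again by \eqref{kappa}, the preimage of $[z,w]$ for small $w>0$ has negative height, so it is $G_*$. Hence $zg_*\to1$ as $w\downarrow0$.

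\textit{Inside.} Let $0<|z|<s_{ext}$. By \eqref{weg}, $G_*$ stays bounded as $w\downarrow0$. Any limit point $p=[g,-v]$ solves \eqref{main} with $w=0$ and has $\kappa(p)\le1$. If $v=0$, then $g=1/z$ and $\kappa(p)>1$. Therefore $v>0$. The trace of \eqref{main} gives
\[
1-\operatorname{Re}(zg)=\frac{P'(1)}{2NP(1)},\qquad P(t)=\det(1-trp\cA).
\]
The two diagonal blocks of $1-trp\cA$ have determinant one. Factoring them out, we find for real $t$
\[
P(t)=\det(1+\bb F\bb F^\dagger),\qquad \bb F=trv\bb A(1-trg\bb A)^{-1}.
\]
By the Cauchy--Binet formula, $P(t)$ is the sum of the squared moduli of all minors of $\bb F$, including the empty one. Each non-zero entry $F_{jk}$ is a multiple of $t^{(k-j)/\tau}$, so every minor is a monomial in $t$. Thus $P$ is a non-constant polynomial with non-negative coefficients, and $P'(1)>0$. We conclude that $\limsup_{w\downarrow0}\operatorname{Re}(zg_*)<1$.

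Finally, take $f=\phi(|z|^2)$, where $\phi$ is smooth and decreases from $1$ to $0$ on an interval $[a^2,b^2]$ with $0<a<b$. By Theorem~\ref{t3},
\[
\int f\,d\mu_*=\lim_{w\downarrow0}\int\operatorname{Re}(zg_*)\,d\nu,\qquad d\nu=-\tfrac1\pi\phi'(|z|^2)\,d^2z .
\]
Here $\nu$ is a probability measure on the annulus $a\le|z|\le b$, and the integrand is bounded by \eqref{weg}. If $a>s_{ext}$, the limit is $1$ by dominated convergence. If $b<s_{ext}$, it is less than $1$ by Fatou's lemma. So the disc of radius $s_{ext}$ carries $\mu_*$, and no smaller centered disc does.

\end{document}
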